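\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\SB}{\textsc{Shift Bribery}}
\newcommand{\SW}{\textsc{Swap Bribery}}
\newcommand{\DB}{\textsc{\$Bribery}}
\newcommand{\PW}{\textsc{Possible Winner}}
\newcommand{\FPT}{\textsf{FPT}}
\newcommand{\AS}{\textsf{FPT-AS}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\shift}{\mathrm{shift}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calZ}{\mathcal{Z}}

\title{Approximating Shift Bribery with Few Candidates:\\ All Anonymous Monotone Rules, All Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \SB{} one pays voters to move a preferred candidate up in their rankings, and seeks the cheapest way to make this candidate win. We give approximation schemes, parameterized by the number $m$ of candidates, for arbitrary prices and every anonymous monotone voting rule, accessed as an oracle. If the rule depends only on head-to-head margins (as Maximin, Copeland, Schulze, and Kemeny do) and the voters are unweighted, then our randomized scheme achieves ratio $1+\eps$ in time $(2/\eps)^{O(m)}$ times a polynomial. For all anonymous monotone rules the bound is $(2/\eps)^{O(m!)}$. In the oracle model, and for $\eps\le 1/2$, both bounds are optimal up to the constant in the exponent. Slower deterministic schemes handle weighted voters. Without monotonicity, and for unweighted voters, we characterize the anonymous rules that admit a parameterized approximation scheme. In particular, \SW{} with arbitrary prices has one if and only if \PW{} is fixed-parameter tractable in~$m$.
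\end{abstract}

\section{Introduction}

A campaign manager typically faces few rivals and many voters, each of whom needs a different amount of persuasion. The rule that aggregates the votes may be complicated. For a commercial ranking of products or universities, it may even be secret. The standard model of the manager's task is due to Elkind et al.~\cite{EFS}; informally, it reads as follows.

\begin{center}\begin{minipage}{0.9\linewidth}
\SB\\
\textbf{Input:} An election with $m$ candidates and $n$ voters, a preferred candidate~$p$, and for each voter the prices of moving $p$ up by one, two, or more positions.\\
\textbf{Task:} Make $p$ a winner at the smallest total price.
\end{minipage}\end{center}

Bredereck et al.~\cite{BCFNN} showed that the parameterized complexity of this problem depends on both the rule and the shape of the prices. For the parameter~$m$ they designed an \FPT{} approximation scheme (\AS) that uses the rule only through winner determination. Its analysis relies on the rule being monotone, that is, on additional shifts never hurting~$p$. The scheme is doubly exponential in~$m$, and it needs \emph{sortable} prices: voters with the same ranking must be ordered from cheap to expensive consistently for all shift lengths. Removing the assumption on the prices was posed as an open problem in~\cite[Section~3.3]{Nine}. We remove it, and we determine how the running time of such a rule-independent scheme must grow with~$m$.

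\paragraph{Related Work.}
Bribery was introduced into computational social choice by Faliszewski et al.~\cite{FHH}. They also showed that with both weights and prices it is NP-hard for two candidates; the same thus holds for weighted \SB. In polynomial time, \SB{} has an approximation scheme for scoring rules~\cite{FMS} and a logarithmic approximation for Maximin~\cite{EF}, whereas it is hard to approximate for Copeland~\cite{FMS}. Every approximation algorithm for the more general \SW{} problem decides \PW~\cite{EFS,EF}.

Knop et al.~\cite{KKM1,KKM2} used $n$-fold integer programming to solve unweighted bribery with arbitrary prices exactly, in \FPT{} time for the parameter~$m$. They cover scoring rules, Maximin, Copeland, Kemeny, and further rules, in each case through a description of the rule by linear inequalities. The exponents in their running times are at least quadratic in~$m$. Already for Maximin and Copeland, \SB{} contains \textsc{Set Multicover}, which is closely tied to integer programming with few constraints and bounded variables~\cite{EW,RW}; see Chen et al.~\cite{CMZ} for recent progress on the latter. Bredereck et al.~\cite{BFNST} gave \FPT{} algorithms for weighted multicovering and, for multisets, an algorithm that finds almost-covers. We know of no earlier $2^{O(d)}$-time algorithm, exact or $(1+\eps)$-approximate, for \textsc{Weighted Set Multicover} with $d$ elements and arbitrary demands.

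Our main object resembles the approximate Pareto sets of Papadimitriou and Yannakakis~\cite{PY}. For general problems, these sets approximate all objectives, or all but one~\cite{HBRTV}, and their size grows with the input. Ours are exact in all objectives except the cost, and their size depends only on $\eps$ and the number of objectives. Exactness is needed because a single missing vote may lose the election.

\paragraph{Our Contributions.}
Table~\ref{tab:results} summarizes our results. All rules are assumed to be anonymous. There are three main contributions.
\begin{enumerate}
\item For a budget $B$ and unweighted voters, we compute a \emph{portfolio} of $(2/\eps)^{O(m)}$ campaigns, each of price at most $(1+\eps)B$, without looking at the rule. For every monotone rule that depends only on head-to-head margins, if $p$ can win at price~$B$, then one of these campaigns succeeds. For all monotone rules, $(2/\eps)^{O(m!)}$ campaigns suffice. The algorithm is randomized. It also gives $(2/\eps)^{O(d)}$-time schemes for \textsc{Weighted Set Multicover} with $d$ elements and for Dodgson scores with $d$ candidates.
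\item With oracle access to the rule and $\eps\le1/2$, both exponents are optimal up to a constant factor, and no exact \FPT{} algorithm exists. These bounds are unconditional and hold already for unit prices and for convex sortable prices, respectively. In this sense, arbitrary prices are no harder than the simplest ones.
\item We give deterministic schemes for \emph{weighted} voters under all monotone rules. For unweighted voters and rules that need not be monotone, we show that each of \SB, \SW, and \DB{} has an \AS{} exactly if its special case with budget zero is in \FPT.
\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
rules & voters & time for ratio $1+\eps$ & queries needed\\
\midrule
monotone, pairwise & unweighted & $(2/\eps)^{O(m)}$, randomized & $\Omega(\eps^{-(m-2)})$\\
monotone & unweighted & $(2/\eps)^{O(M)}$, randomized & $\Omega(\eps^{-(M-1)})$\\
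monotone, pairwise & weighted & $(2m/\eps)^{O(m^2/\eps)}$ & \\
monotone & weighted & $(2M/\eps)^{O(M^2/\eps)}$ & \\
\midrule
all & unweighted & \multicolumn{2}{l}{\AS{} iff the case of budget zero is in \FPT}\\
\bottomrule
\end{tabular}
\caption{\SB{} with arbitrary prices under anonymous rules, where $M=(m-1)\cdot(m-1)!$. In the first four rows the rule is an oracle and polynomial factors in the running time are omitted. See Corollaries~\ref{cor:main} and~\ref{cor:weighted} and Theorems~\ref{thm:lower} and~\ref{thm:all}.}
\label{tab:results}
\end{table}

\paragraph{Article Outline.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:sb} defines portfolios and translates \SB{} into a covering problem. Section~\ref{sec:main} contains the main algorithm and the lower bounds, and Section~\ref{sec:more} treats weights and nonmonotone rules. Section~\ref{sec:conclusion} lists open questions.

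\section{Preliminaries}\label{sec:prelim}

We write $\N=\{0,1,\dots\}$ and $[n]=\{1,\dots,n\}$, and we compare vectors coordinatewise. We will repeatedly use that, for positive integers $a$ and $L$,
\begin{equation}\label{eq:count}
\Bigl|\Bigl\{x\in\N^a:\sum_i x_i\le La\Bigr\}\Bigr|=\binom{La+a}{a}\le\bigl(e(L+1)\bigr)^a .
\end{equation}

\subsection{Elections and Voting Rules}
An election $E$ has a set $C$ of $m\ge2$ candidates and $n$ voters, each with a linear order over~$C$. Voter $i$ may carry a positive integer weight $w_i$, given in binary, and then counts as $w_i$ identical voters. Voters are \emph{unweighted} if all weights are one. The \emph{margin} of $c$ over $c'$ is the total weight of the voters who prefer $c$ to $c'$ minus the total weight of the others.

A voting rule $\calR$ maps each election to a nonempty set of winners. All our rules are \emph{anonymous}: the outcome depends only on how often each order is cast. A rule is \emph{monotone} if a winner remains a winner after being moved up in a vote. It is \emph{pairwise} if the outcome depends only on the margins. Borda, Maximin, Copeland$^\alpha$, Schulze, and Kemeny are monotone and pairwise. All scoring rules are monotone.

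\subsection{Parameterized Approximation}
The notation $O^*(\cdot)$ hides a polynomial in the input length $|I|$ whose degree is an absolute constant. An \AS{} for the parameter $m$ returns, in time $O^*(f(m,\eps))$ for a computable function~$f$, a solution of cost at most $(1+\eps)\OPT$, or reports that there is no solution. In all upper bounds we assume, without loss of generality, that $1/\eps$ is a positive integer. A \emph{randomized} algorithm always respects its time bound and is correct with probability at least $1-2^{-|I|}$. If the rule is an \emph{oracle}, then a \emph{query} submits an election, as a list of orders with multiplicities, and returns its winners.

\section{Shift Bribery and Portfolios}\label{sec:sb}

\subsection{The Problem}
Voter $i$ has a nondecreasing price function $\pi_i$ with values in $\N$ and $\pi_i(0)=0$; moving $p$ up by $\ell$ positions in this vote costs $\pi_i(\ell)$. A \emph{shift action} $s=(s_1,\dots,s_n)$ specifies a feasible shift for each voter. It has price $\sum_i\pi_i(s_i)$ and is \emph{successful} if $p$ wins the resulting election $\shift(E,s)$. We seek a cheapest successful shift action.

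\begin{definition}
A \emph{$(B,\eps)$-portfolio for a class of rules} is a list of shift actions, each of price at most $(1+\eps)B$, with the following property. For every rule in the class, if some action of price at most $B$ is successful, then so is some listed action.
\end{definition}

Portfolios yield approximation schemes by a \emph{budget search}. Let $B_0=0$ and $B_{j+1}=\lfloor(1+\eps)B_j\rfloor+1$, and stop once the budget covers every action. For each of these $O(|I|/\eps)$ budgets, compute a portfolio and test its members; return the cheapest successful one. The first $B_j\ge\OPT$ satisfies $B_j\le(1+\eps)\OPT$. The ratio is thus at most $(1+\eps)^2\le1+3\eps$, and we can rescale~$\eps$.

\subsection{Covering Systems}
A \emph{covering system} consists of a set $D$ of $d\ge1$ \emph{targets} and of $n$ \emph{agents}. Agent $i$ has a positive integer weight $w_i$ and a price function $\varphi_i\colon 2^D\to\N$ that is nondecreasing under inclusion, satisfies $\varphi_i(\emptyset)=0$, and can be evaluated in polynomial time. A \emph{plan} is a set $S\subseteq[n]\times D$. We write
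\[
S_i=\{c:(i,c)\in S\},\qquad S^c=\{i:(i,c)\in S\}.
\]
The \emph{cost} of $S$ is $\varphi(S)=\sum_i\varphi_i(S_i)$, and its \emph{coverage} of target $c$ is $b_c(S)=\sum_{i\in S^c}w_i$. Plan $T$ \emph{dominates} $S$ if $b(T)\ge b(S)$.

\begin{definition}
A \emph{$(B,\eps)$-portfolio of a covering system} is a list of plans, each of cost at most $(1+\eps)B$, such that every plan of cost at most $B$ is dominated by a listed plan.
\end{definition}

We consider three families of prices, each contained in the next. The prices are
\begin{itemize}
\item \emph{max-type} if $\varphi_i(A)=\max_{c\in A}\varphi_i(\{c\})$ for all nonempty $A$;
\item \emph{submodular} if $\varphi_i(A\cup A')+\varphi_i(A\cap A')\le\varphi_i(A)+\varphi_i(A')$ for all $A,A'$;
\item \emph{subadditive} if $\varphi_i(A\cup A')\le\varphi_i(A)+\varphi_i(A')$ for all $A,A'$.
\end{itemize}
The cost function $\varphi$ inherits the last two properties. For subadditive prices and $B=0$, the single plan $\{(i,c):\varphi_i(\{c\})=0\}$ is a portfolio. We therefore assume $B>0$ when constructing portfolios.

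\subsection{From Elections to Covering Systems}
Throughout the paper, $M=(m-1)\cdot(m-1)!$.

\begin{lemma}\label{lem:translate}
For each \SB{} instance and budget $B$, one can build a covering system with max-type prices, whose agents are the voters with their weights, such that every $(B,\eps)$-portfolio of the system translates into a $(B,\eps)$-portfolio
\begin{enumerate}
\item[(a)] for all monotone pairwise rules, using $d=m-1$ targets, or
\item[(b)] for all monotone rules, using $d=M$ targets.
\end{enumerate}
Building the system and translating a plan take time polynomial in $|I|$ and $d$.
\end{lemma}

\begin{proof}
In case (a), the targets are the rivals of $p$, and a shift \emph{meets} target $c$ if it moves $p$ past~$c$. In case (b), the targets are the pairs $(\sigma,j)$, where $\sigma$ is an order over $C\setminus\{p\}$ and $j\in[m-1]$. A shift meets $(\sigma,j)$ if the voter ranks the rivals according to $\sigma$ and the shift moves $p$ from outside the top $j$ positions into them.

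Let $\varphi_i(\{c\})$ be the price of the shortest shift of voter $i$ that meets target~$c$, or $2B+1$ if there is none, and extend this to a max-type function. The targets met by a shift action $s$ form a plan whose cost is at most the price of~$s$; let $b(s)$ be its coverage. Conversely, for a plan $S$ of cost at most $2B$, the shortest shifts that meet all targets in the sets $S_i$ form an action of price $\varphi(S)$ with coverage at least $b(S)$. It remains to show that if $s$ is successful and $b(s')\ge b(s)$, then $s'$ is successful.

(a) For each rival $c$, add to $\shift(E,s)$ exactly $b_c(s')-b_c(s)$ pairs consisting of a vote $c\succ p\succ\cdots$ and its reverse. The margins do not change, so $p$ still wins. Now move $p$ to the top of the first vote of each pair. By monotonicity $p$ still wins, and the margins are those of $\shift(E,s')$.

(b) Split weighted voters into unit ones and fix~$\sigma$. Among the votes consistent with $\sigma$, for every $j$, at least as many have $p$ in the top $j$ positions after $s'$ as after~$s$. Sort these votes by the position of $p$ in both elections and match them in this order. This shows that, up to renaming voters, $\shift(E,s')$ arises from $\shift(E,s)$ by moving $p$ up.
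\end{proof}

\section{Monotone Rules and Unweighted Voters}\label{sec:main}

In this section all weights are one, so $b_c(S)=|S^c|$. Our main result is the following.

\begin{theorem}\label{thm:main}
Every covering system with $d$ targets, unit weights, and submodular prices has a $(B,\eps)$-portfolio of size $(2/\eps)^{O(d)}$. A randomized algorithm computes one in time $O^*((2/\eps)^{O(d)})$.
\end{theorem}

Giving each target its own share $\eps B/d$ of the extra budget would lead to $(d/\eps)^{O(d)}$ plans. To remove $d$ from the base, one purchase has to help many targets at once. The difficulty is that the agents who offer such purchases may already be used by the unknown plan $S$ that we wish to dominate.

The proof has three parts. Suppose first that we know a plan $Z$ of cost $O(B)$ that covers some targets at least as well as $S$ does. We commit to certain cheap pairs of $Z$, wasting little money, so that for each of these targets the pairs of $Z$ missed by $S$ amount to a fixed fraction of the uncommitted ones. A small random sample of $Z$ then provides slack for all these targets together, and the slack lets us round the coverage of $S$ to a coarse grid (Section~\ref{sec:templates}). The same slack absorbs the errors of an approximate dynamic program (Section~\ref{sec:complete}). Finally, we find a suitable $Z$ for half of the targets and repeat on the other half (Section~\ref{sec:build}).

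\subsection{Templates}\label{sec:templates}

A \emph{template} on a set $A\subseteq D$ is a triple $(P,r,K)$, where $P\subseteq[n]\times A$, $r\in\N^A$, and $K\in\{1,2,\dots\}^A$. Intuitively, we commit to $P$, ask for $r_c$ further agents for each target~$c$, and tolerate a shortfall of $r_c/K_c$. The template \emph{fits} a plan $S$ \emph{with surcharge}~$x$ if
\begin{enumerate}
\item[(T1)] $b_c(S)\le b_c(P)+\lceil(1-1/K_c)\,r_c\rceil$ for all $c\in A$, and
\item[(T2)] some plan $S'\supseteq S\cup P$ satisfies $\varphi(S')\le\varphi(S)+x$ and $b_c(S')\ge b_c(P)+r_c$ for all $c\in A$.
\end{enumerate}

\begin{lemma}\label{lem:templates}
Let the prices be submodular, let $A\subseteq D$ have size $a\ge1$, let $Z$ be a plan of cost at most $3B$, and let $1/\delta$ be a positive integer. In time $O^*((2/\delta)^{O(a)})$ one can list $(2/\delta)^{O(a)}$ templates on $A$, each with $\prod_{c\in A}K_c\le(12/\delta^2)^a$, such that every plan $S$ with $b_c(S)\le b_c(Z)$ for all $c\in A$ is fitted by one of them with surcharge $13\delta B$.
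\end{lemma}

\begin{proof}
We first describe the list. Let $\eta=\delta B/a$. Every vector $\ell\in\N^A$ determines a plan $P\subseteq Z$ as follows. Start with $P=\emptyset$ and process the targets $c\in A$ in a fixed order. Sort the agents $i\in Z^c$ by their current marginal prices
\[
\varphi_i(P_i\cup\{c\})-\varphi_i(P_i),
\]
cheapest first, breaking ties by index. Take the longest prefix whose marginal prices sum to at most $\ell_c\eta$, and add $(i,c)$ to $P$ for each agent $i$ in this prefix. Put $R_c=b_c(Z)-b_c(P)$.

We enumerate all $\ell$ with $\sum_c\ell_c\le4a/\delta$, all positive integers $k_c$ with $\sum_ck_c\le4a/\delta^2$, and all integers $j_c$ with $0\le j_c\le3k_c$. For each choice we set
\[
\omega_c=\frac{R_c+1}{2k_c},\qquad r_c=\lfloor j_c\,\omega_c\rfloor,\qquad K_c=3k_c,
\]
and list $(P,r,K)$. The bounds on size and time follow from~\eqref{eq:count}, and the bound on $\prod_cK_c$ from the inequality of arithmetic and geometric means. Now fix $S$ as in the statement. We choose $\ell$, $k$, and $j$ in turn.

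\paragraph{Choosing $\ell$.}
When target $c$ is processed, let $\rho_1\le\dots\le\rho_N$ be the sorted marginal prices, where $N=b_c(Z)$. Let $\chi_u=1$ if the $u$th agent is not in $S^c$, and $\chi_u=0$ otherwise. Let $t^*\in\{0,\dots,N\}$ be the largest index with
\[
\sum_{u\le t^*}\rho_u(\chi_u-\delta)\le0,
\]
and set $\ell_c=\lceil\sum_{u\le t^*}\rho_u/\eta\rceil$. The prefix added to $P$ then contains the first $t^*$ agents, and its other members have total marginal price less than~$\eta$.

Adding the prefix increases $\varphi(P)$ by at least $\sum_{u\le t^*}\rho_u$. Pairs that lie in $S$ do not change $\varphi(S\cup P)$, and by submodularity every other pair increases it by at most its value~$\rho_u$. So $\varphi(S\cup P)$ grows by at most $\delta\sum_{u\le t^*}\rho_u+\eta$. Summing over all targets and using $\varphi(P)\le\varphi(Z)\le3B$, we obtain
\begin{equation}\label{eq:waste}
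\varphi(S\cup P)\le\varphi(S)+4\delta B,\qquad \sum_c\ell_c\le\frac{3B}{\eta}+a\le\frac{4a}{\delta}.
\end{equation}

We also claim that
\begin{equation}\label{eq:missed}
|Z^c\setminus S^c|\ge\delta(N-t^*)\ge\delta R_c .
\end{equation}
The second inequality holds because $b_c(P)\ge t^*$. For the first, assume $t^*<N$. By the maximality of $t^*$, all partial sums $W_t=\sum_{t^*<u\le t}\rho_u(\chi_u-\delta)$ with $t>t^*$ are positive. In particular, $0<\rho_{t^*+1}\le\dots\le\rho_N$. With the convention $1/\rho_{N+1}=0$, summation by parts gives
\[
\sum_{u>t^*}(\chi_u-\delta)=\sum_{t=t^*+1}^{N}W_t\Bigl(\frac1{\rho_t}-\frac1{\rho_{t+1}}\Bigr)\ge0,
\]
which proves~\eqref{eq:missed}.

\paragraph{Choosing $k$.}
Let $Q$ contain each agent independently with probability~$\delta$, let $Z_Q=Z\cap(Q\times A)$, and let $X_c=|Q\cap(Z^c\setminus S^c)|$. The expected cost of $Z_Q$ is at most $3\delta B$. The variable $X_c$ is binomial with $u_c=|Z^c\setminus S^c|$ trials, so by~\eqref{eq:missed},
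\[
\mathbb{E}\,\frac{R_c+1}{X_c+1}=(R_c+1)\,\frac{1-(1-\delta)^{u_c+1}}{\delta(u_c+1)}\le\frac1{\delta^2}.
\]
By Markov's inequality, applied twice, some outcome $Q$ satisfies both $\varphi(Z_Q)\le9\delta B$ and $\sum_c(R_c+1)/(X_c+1)\le3a/\delta^2$. Fix this outcome and set $k_c=\lceil(R_c+1)/(X_c+1)\rceil$. Then $\sum_ck_c\le4a/\delta^2$ and $2\omega_c\le X_c+1$.

Let $S'=S\cup P\cup Z_Q$. By~\eqref{eq:waste} and subadditivity, $\varphi(S')\le\varphi(S)+13\delta B$. Moreover, $b_c(S')\ge b_c(S)+X_c$ for all $c\in A$.

\paragraph{Choosing $j$.}
Let $y_c=b_c(S)-b_c(P)$; by assumption, $y_c\le R_c$. If $y_c\le0$, then we take $j_c=0$, and the conditions on $c$ in (T1) and (T2) are trivial. Otherwise we take $j_c=\lceil y_c/\omega_c\rceil+1\le2k_c+1\le3k_c$. Then $y_c+\omega_c\le j_c\omega_c<y_c+2\omega_c$, and so
\[
y_c+\lfloor\omega_c\rfloor\le r_c\le y_c+X_c .
\]
The upper bound gives $b_c(P)+r_c\le b_c(S)+X_c\le b_c(S')$, as required in (T2). Since $r_c/K_c\le\omega_c$, the lower bound gives $\lceil(1-1/K_c)r_c\rceil=r_c-\lfloor r_c/K_c\rfloor\ge y_c$, as required in (T1).
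\end{proof}

\subsection{Completing a Template}\label{sec:complete}

Next we turn a template into a plan. We split the agents into random halves, so that each half of the unknown solution provides about half of the coverage. Halving of this kind is used by Jansen and Rohwedder~\cite{JR} for integer programs and by Bringmann and Cassis~\cite{BC} for knapsack. To keep $d$ out of the base of the running time, we bound the deviations only on average over the targets, and we round each target at the scale of its own standard deviation.

\begin{lemma}\label{lem:complete}
Given a template $(P,r,K)$ on $D$, a probabilistic procedure running in time $O^*(\prod_c(2K_c)^{O(1)})$ returns either nothing or a plan $T$ with $b_c(T)\ge b_c(P)+(1-1/K_c)r_c$ for all~$c$. If a plan $S'\supseteq P$ satisfies $b(S')\ge b(P)+r$, then with probability at least $1/2$ the procedure returns a plan of cost at most $\varphi(S')$.
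\end{lemma}

\begin{proof}
We search for a plan disjoint from $P$ and add $P$ at the end. Accordingly, in this proof agent $i$ may only use sets $A\subseteq D\setminus P_i$, at price $\varphi_i(P_i\cup A)-\varphi_i(P_i)$. By adding agents who may only use the empty set, we assume $n=2^h$.

\paragraph{The tables.}
For each depth $j\in\{0,\dots,h\}$ and target $c$, define
\[
\mu_{c,j}=\frac{r_c}{2^j},\qquad \sigma_{c,j}=1+\sqrt{\mu_{c,j}},\qquad g_{c,j}=1+\Bigl\lfloor\frac{\sqrt{\mu_{c,j}}}{2K_c}\Bigr\rfloor .
\]
A vector $v\in\N^D$ is \emph{$j$-typical} if $\sum_c|v_c-\mu_{c,j}|/\sigma_{c,j}\le31d$. Let $[v]_j$ arise from $v$ by rounding each $v_c$ down to a multiple of $g_{c,j}$. Let $\Gamma_j$ consist of all $q\in\N^D$ with $q=[q]_j$ and
\[
\sum_c\bigl\lfloor|q_c-\mu_{c,j}|/\sigma_{c,j}\bigr\rfloor\le32d .
\]
Since $g_{c,j}-1\le\sigma_{c,j}$, we have $[v]_j\in\Gamma_j$ for every $j$-typical~$v$. By~\eqref{eq:count}, there are $2^{O(d)}$ choices for the $d$ summands above. Given its summand, $q_c$ lies in one of two intervals of length $\sigma_{c,j}\le(1+2K_c)g_{c,j}$, so it has $O(K_c)$ possible values. Hence $|\Gamma_j|\le2^{O(d)}\prod_cK_c$, and this argument also enumerates~$\Gamma_j$.

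The permitted rounding loss is given by $\lambda_{c,h}=0$ and $\lambda_{c,j}=2(\lambda_{c,j+1}+g_{c,j+1}-1)$. For a set $Y$ of $2^{h-j}$ agents we compute a table indexed by~$\Gamma_j$. Entry $q$ is either empty or holds a plan $U$ on the agents of $Y$ with
\begin{equation}\label{eq:entry}
b_c(U)\ge q_c-\lambda_{c,j}\quad\text{for all }c.
\end{equation}
If $j=h$, then we try all sets of the single agent and store a cheapest one satisfying~\eqref{eq:entry}. If $j<h$, then we make eight independent trials. In each trial we pair up the agents of $Y$ arbitrarily, and in each pair a fair coin sends one agent to $Y'$ and the other to~$Y''$. We recursively compute tables for $Y'$ and $Y''$ and form all unions of an entry of the first with an entry of the second. Entry $q$ receives a cheapest union, over all trials, that satisfies~\eqref{eq:entry}. The recursion tree has $O(16^h)=O(n^4)$ nodes, which gives the running time.

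We return entry $[r]_0$ of the table of all agents. Its coverage of $c$ falls short of $r_c$ by at most $\sum_{j=0}^h2^j(g_{c,j}-1)$. The $j$th term vanishes unless $\sqrt{\mu_{c,j}}\ge2K_c$, and then it is at most $r_c/(2K_c\sqrt{\mu_{c,j}})$. These bounds form a geometric sequence with ratio $\sqrt2$ whose largest term is at most $r_c/(4K_c^2)$. Their sum is at most $r_c/K_c$, as required.

\paragraph{The cost.}
By deleting pairs from $S'\setminus P$, obtain a plan $U^*$ with $b(U^*)=r$. Let $U^*_Y$ be its restriction to the agents of~$Y$. We prove the following claim by downward induction on~$j$; the case $j=0$ gives the lemma.

\emph{If $|Y|=2^{h-j}$ and $v=b(U^*_Y)$ is $j$-typical, then with probability at least $1/2$ entry $[v]_j$ of the table of $Y$ holds a plan that costs no more than $U^*_Y$.}

This is clear for $j=h$. For $j<h$, consider one trial, and write $b(U^*_{Y'})=v/2+\xi$ and $b(U^*_{Y''})=v/2-\xi$. Each $\xi_c$ is a sum of at most $v_c$ independent symmetric terms $\pm1/2$, so $\mathbb{E}|\xi_c|\le\sqrt{v_c}/2$. Put $\tau_c=|v_c-\mu_{c,j}|/\sigma_{c,j}$. Then $\sum_c\tau_c\le31d$ and $v_c\le(1+\tau_c)\sigma_{c,j}^2$. By concavity of the square root,
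\[
\mathbb{E}\sum_c\frac{\sqrt2\,|\xi_c|}{\sigma_{c,j}}\le\sum_c\sqrt{\frac{1+\tau_c}{2}}\le4d .
\]
With probability at least $1/2$ the sum under the expectation is at most $8d$. In this case, since $\sigma_{c,j+1}\ge\sigma_{c,j}/\sqrt2$,
\[
\sum_c\frac{|v_c/2\pm\xi_c-\mu_{c,j+1}|}{\sigma_{c,j+1}}\le\frac{31d}{\sqrt2}+8d\le31d,
\]
so both halves are $(j+1)$-typical. Given such a split, by induction both recursive calls succeed with probability at least $1/4$. The union of the two resulting entries costs no more than $U^*_Y$. It covers $c$ at least $v_c-2(g_{c,j+1}-1)-2\lambda_{c,j+1}=v_c-\lambda_{c,j}$ times, so it satisfies~\eqref{eq:entry} for $q=[v]_j$. Each trial thus succeeds with probability at least $1/8$, and $1-(7/8)^8\ge1/2$.
\end{proof}

\subsection{Building the Portfolio}\label{sec:build}

It remains to supply the plans $Z$ for Lemma~\ref{lem:templates}. We need plans that no affordable plan outperforms on a majority of the targets, a requirement in the spirit of approximately stable committees~\cite{JMW}. As in iterative compression~\cite{RSV}, we extract them from a solution for one target fewer, using the classical fact that tournaments have dominating sets of logarithmic size.

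\begin{proof}[Proof of Theorem~\ref{thm:main}]
Say that a plan $Z$ \emph{beats} a plan $S$ \emph{on $A$} if $b_c(Z)\ge b_c(S)$ for at least half of the targets $c\in A$. We process the nonempty sets $A\subseteq D$ by increasing size and compute two lists:
\begin{itemize}
\item a list $\calZ(A)$ of plans of cost at most $3B$ such that every plan of cost at most $B$ is beaten on $A$ by one of them, and
\item a $(B,1)$-portfolio $\calL(A)$ of the system restricted to the targets in~$A$.
\end{itemize}
At the end, we repeat the construction of $\calL(D)$ with $\eps$ in place of~$1$. For $A=\{c\}$, both lists consist of one plan, which assigns $c$ to the cheapest agents as long as the budget $B$ allows. Now let $a=|A|\ge2$.

\paragraph{Computing $\calZ(A)$.}
Pick any $c\in A$ and unite each plan of $\calL(A\setminus\{c\})$ with the plan of $\calL(\{c\})$. These unions cost at most $3B$, and every plan of cost at most $B$ is dominated on $A$ by one of them. Of any two unions one beats the other on $A$, and each beats itself. Hence every nonempty family of unions has a member that beats at least half of the family. We repeatedly put such a member into $\calZ(A)$ and discard the unions that it beats. In the end every union is beaten, and thus so is every plan of cost at most~$B$. Moreover,
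\begin{equation}\label{eq:log}
|\calZ(A)|\le1+\log_2\max\{1,|\calL(A\setminus\{c\})|\}.
\end{equation}

\paragraph{Computing a $(B,\eps)$-portfolio for $A$.}
Let $A_0=A$ and $\delta_j=\eps/(26\cdot2^j)$. For $j=0,1,\dots$, as long as $A_j\ne\emptyset$, we branch over
\begin{enumerate}
\item a plan $Z_j\in\calZ(A_j)$,
\item a set $G_j\subseteq A_j$ with $|G_j|\ge|A_j|/2$, and
\item a template on $G_j$ listed by Lemma~\ref{lem:templates} for $Z_j$ and $\delta_j$,
\end{enumerate}
and we set $A_{j+1}=A_j\setminus G_j$. The sets $G_j$ partition $A$, so the chosen templates combine into one template on~$A$. We apply Lemma~\ref{lem:complete} to it, and keep the result if it costs at most $(1+\eps)B$.

For correctness, let $S\subseteq[n]\times A$ cost at most~$B$. In some branch, for every $j$, the plan $Z_j$ beats $S$ on $A_j$, the set $G_j$ consists of the targets $c\in A_j$ with $b_c(Z_j)\ge b_c(S)$, and the $j$th template fits $S$ with surcharge $13\delta_jB$. Let $S'_j\supseteq S$ be the corresponding plan from (T2), and let $S'=\bigcup_jS'_j$. Since $\varphi$ is nondecreasing and submodular,
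\[
\varphi(S')-\varphi(S)\le\sum_j\bigl(\varphi(S'_j)-\varphi(S)\bigr)\le\sum_j13\delta_jB\le\eps B .
\]
So the combined template fits $S$ with surcharge $\eps B$. If the procedure of Lemma~\ref{lem:complete} succeeds, then it returns a plan of cost at most $(1+\eps)B$. This plan dominates $S$ by (T1), because coverages are integers.

\paragraph{Size and running time.}
We have $|A_j|\le a/2^j$, and therefore
\[
\sum_j|A_j|\le2a\qquad\text{and}\qquad\sum_j|A_j|\log(2/\delta_j)=O\bigl(a\log(2/\eps)\bigr).
\]
Hence choices 2 and~3 together contribute a factor of at most $(2/\eps)^{\gamma a}$ to the number of branches, for an absolute constant~$\gamma$. For the same reason, every combined template has $\prod_cK_c\le(2/\eps)^{O(a)}$.

Fix a constant $\beta\ge1$ with $2^\gamma(1+\beta)^2\le2^\beta$. We show by induction that $|\calL(A)|\le2^{\beta|A|}$. By~\eqref{eq:log} and the induction hypothesis, $|\calZ(A_j)|\le1+\beta|A_j|\le(1+\beta)^{|A_j|}$. The number of branches is thus at most $(2/\eps)^{\gamma a}(1+\beta)^{2a}$. For $\eps=1$ this is at most $2^{\beta a}$, which completes the induction. For the final call it is $(2/\eps)^{O(d)}$. There are fewer than $2^d$ sets $A$, so the total time is $O^*((2/\eps)^{O(d)})$.

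These bounds hold for all outcomes of the random choices. Let $N=(2/\eps)^{O(d)}$ bound the number of applications of Lemma~\ref{lem:complete}. We repeat each application $\lceil\log_2N\rceil+|I|$ times and use the cheapest result. Then all of them succeed with probability at least $1-2^{-|I|}$. In particular, a portfolio of the claimed size exists.
\end{proof}

Combining Theorem~\ref{thm:main}, Lemma~\ref{lem:translate}, and the budget search gives our schemes.

\begin{corollary}\label{cor:main}
For unweighted voters, arbitrary prices, and a monotone rule given as an oracle, \SB{} has a randomized $(1+\eps)$-approximation algorithm running in time $O^*((2/\eps)^{O(M)})$. If the rule is also pairwise, then time $O^*((2/\eps)^{O(m)})$ suffices.
\end{corollary}

For Borda, Maximin, Copeland$^\alpha$, Schulze, and Kemeny, the second bound holds without an oracle. Winners of the first four are computable in polynomial time, and Kemeny winners in time $O^*(2^m)$~\cite{BFGNR}.

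Two further problems follow directly. In \textsc{Weighted Set Multicover} we choose sets of minimum total cost, each at most once, so that every element lies in at least a prescribed number of chosen sets. The \emph{Dodgson score} of $p$ is the least number of swaps of adjacent candidates that give $p$ a positive margin over every rival.

\begin{corollary}
\textsc{Weighted Set Multicover} with $d$ elements, and the Dodgson score in an unweighted election with $d$ candidates, have randomized $(1+\eps)$-approximation algorithms running in time $O^*((2/\eps)^{O(d)})$.
\end{corollary}

\begin{proof}
For the first problem, the sets are agents with max-type prices: a target costs the price of the set if it belongs to the set, and $2B+1$ otherwise. A plan of cost at most $2B$ that dominates a multicover yields a multicover. For the second, it suffices to consider swaps that move $p$ up~\cite{BTT}, so we use the system of Lemma~\ref{lem:translate}(a) with $\pi_i(\ell)=\ell$. In both cases we apply Theorem~\ref{thm:main} and the budget search.
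\end{proof}

\subsection{Matching Lower Bounds}\label{sec:lower}

We now show that the exponents in Corollary~\ref{cor:main} are optimal for algorithms that use the rule as an oracle. \emph{Unit} prices are $\pi_i(\ell)=\ell$, and prices are \emph{convex} if their increments are nondecreasing.

\begin{theorem}\label{thm:lower}
Let $d=m-1$ for monotone pairwise rules with unit prices, and let $d=M$ for monotone rules with convex sortable prices. Consider an algorithm for unweighted \SB{} that uses the rule as an oracle and is correct with probability at least $1/2$ for every rule in the class.
\begin{enumerate}
\item If it has ratio $1+\eps$, where $0<\eps\le1$, then it needs at least $\frac14\eps^{-(d-1)}-1$ queries in the worst case, on instances with $d\lceil d^2/\eps\rceil$ voters.
\item If it is exact, then it needs at least $\frac12(n/d^2)^{d-1}-1$ queries in the worst case, for every multiple $n$ of~$d$.
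\end{enumerate}
\end{theorem}

\begin{proof}
We use the targets of Lemma~\ref{lem:translate}. For a positive integer $B$, the election $E$ has $B$ voters for each target. In the pairwise case, the voters for $c$ rank $c$ first and $p$ second, and have unit prices. In the general case, the voters for $(\sigma,j)$ order the rivals by $\sigma$, rank $p$ in position $j+1$, and have prices $\pi(\ell)=1+(2B+1)(\ell-1)$ for $1\le\ell\le j$. These prices are convex. They are sortable because equal votes have equal prices.

For an election $F$ over $C$ we define a vector $g(F)$ indexed by the targets. In the pairwise case, $g_c(F)$ is half the amount by which the margin of $p$ over $c$ in $F$ exceeds that in~$E$. In the general case, $g_{\sigma,j}(F)$ is the number of votes in $F$ that are consistent with $\sigma$ and have $p$ in the top $j$ positions, minus this number in~$E$. Moving $p$ up never decreases~$g$.

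Let $0\le\eps\le1$, where $\eps=0$ is the exact case. Under the rule $\calR_\infty$, all rivals always win, and $p$ wins if $\sum_c\max\{g_c(F),0\}>(1+\eps)B$. For $a\in\N^D$ with $\sum_ca_c=B$, the rule $\calR_a$ also lets $p$ win if $g(F)\ge a$. These rules are monotone, and pairwise in the first case. Under $\calR_a$ we have $\OPT\le B$.

Say that $F$ \emph{reveals} $a$ if $g(F)\ge a$ and $\sum_cg_c(F)\le(1+\eps)B$. Only such queries distinguish $\calR_a$ from $\calR_\infty$. An action of price at most $(1+\eps)B$ shifts $p$ by at most one position in each vote, so its price equals $\sum_cg_c$. Hence the election produced by a correct output for $\calR_a$ also reveals~$a$. For a fixed $F$, the vectors $\lfloor g(F)\rfloor-a$ for revealed $a$ are nonnegative and have a common sum of at most $\lfloor\eps B\rfloor$. So $F$ reveals at most $\binom{\lfloor\eps B\rfloor+d-1}{d-1}$ of the $\binom{B+d-1}{d-1}$ vectors~$a$.

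Suppose that the algorithm makes at most $q$ queries. Fix its random choices and run it with $\calR_\infty$. For each $a$ revealed by neither a query nor the output, the run with $\calR_a$ is identical and its output is wrong. Averaging over the random choices and over $a$ gives
\[
q+1\ge\frac12\prod_{j=1}^{d-1}\frac{B+j}{\lfloor\eps B\rfloor+j}.
\]
For $\eps>0$ and $B=\lceil d^2/\eps\rceil$, the product is at least $\eps^{-(d-1)}e^{-d^2/(2\eps B)}\ge\eps^{-(d-1)}/2$. For $\eps=0$ and $B=n/d$, it is at least $(B/d)^{d-1}$.
\end{proof}

The rules in this proof are artificial and treat $p$ differently from the rivals. The theorem limits rule-independent algorithms only. For particular rules, exact \FPT{} algorithms do exist~\cite{KKM1}.

\section{Weighted Voters and Nonmonotone Rules}\label{sec:more}

Both results of this section rest on a second construction of portfolios, which is slower but deterministic. It gives each target its own share of the extra budget, much as Bredereck et al.~\cite{BCFNN} do. It also guesses the expensive part of a solution and rounds a linear program for the rest, as is classical for knapsack problems~\cite{FC}.

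\begin{theorem}\label{thm:det}
A $(B,\eps)$-portfolio of a covering system with $d$ targets can be computed deterministically
\begin{enumerate}
\item[(a)] in time $O^*((2d/\eps)^{O(d^2/\eps)})$, for max-type prices and arbitrary weights;
\item[(b)] in time $O^*(f(d,\eps))$ with $f$ computable, for subadditive prices and unit weights.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\kappa=1$ in case (a) and $\kappa=d$ in case (b). Set $\delta=\eps/5$, $k=\kappa d/\delta$, $\eta=B/k$, and $\theta=\delta\eta$. A set $A$ is \emph{expensive} for agent $i$ if $\varphi_i(A)>\eta$. Let $D_i=\{c:\varphi_i(\{c\})\le\eta\}$. In both cases $\varphi_i(D_i)\le\kappa\eta$, and every set that is not expensive for $i$ is contained in~$D_i$. We fix a plan $S$ of cost at most $B$ and describe guesses that lead to a plan dominating it.

\paragraph{Expensive agents.}
The \emph{type} of agent $i$ is the function
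\[
A\mapsto\min\{\lceil\varphi_i(A)/\theta\rceil,\;B/\theta+1\}.
\]
Since $\eta/\theta$ and $B/\theta$ are integers, agents of one type have the same expensive sets and the same set~$D_i$. Their prices differ by less than $\theta$ on every set that costs at most $B$ for one of them. There are at most $(k/\delta+2)^{d}$ types in case (a), and at most $(k/\delta+2)^{2^d}$ in case (b). Let $H$ contain $k$ heaviest agents of each type, or all of them if there are fewer.

Call agent $i$ expensive if $S_i$ is expensive for~$i$; there are fewer than $k$ such agents. In case (a), we first add $D_i$ to the set of each expensive agent, which costs nothing. For each expensive agent $i\notin H$ we can choose a distinct nonexpensive agent $i'\in H$ of the same type, and we exchange their sets. In case (b) this preserves the coverage. In case (a) the coverage cannot decrease, because $S_{i'}\subseteq D_{i'}=D_i\subseteq S_i$ and $w_{i'}\ge w_i$. The cost grows by at most $2k\theta=2\delta B$.

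We may thus assume that $\varphi(S)\le(1+2\delta)B$ and that the expensive agents, fewer than $k$ in number, lie in~$H$. We guess them and their sets, in at most $(|H|2^d+1)^k$ ways. Let $Y$ be the set of the other agents, and let $T$ be the restriction of $S$ to~$Y$.

\paragraph{Rounding the coverage.}
For a target $c$, let $Y_c=\{i\in Y:c\in D_i\}$. For $0\le x\le\sum_{i\in Y_c}w_i$, let $F_c(x)$ be the least price of a fractional selection from $Y_c$ of total weight~$x$, where agent $i$ costs $\varphi_i(\{c\})$. This function is continuous and nondecreasing, and the greedy algorithm for fractional knapsack computes it. As $F_c(b_c(T))\le(1+2\delta)B$, the number $j_c=\lceil F_c(b_c(T))/\eta\rceil$ is at most~$2k$. We guess it and compute
\[
r_c=\max\{x:F_c(x)\le j_c\eta\}\ge b_c(T).
\]

We claim that the coverage of $c$ in $T$ can be raised to at least $r_c$ for at most~$2\eta$. Take a cheapest fractional selection of weight~$r_c$. At least $r_c-b_c(T)$ of its weight lies outside $T^c$; split off exactly this much from there. The remainder has weight $b_c(T)$, so the part split off costs at most $F_c(r_c)-F_c(b_c(T))\le\eta$. The greedy selection of weight $r_c-b_c(T)$ from $Y_c\setminus T^c$ costs no more, and it has at most one fractional agent. Rounding this agent up adds at most~$\eta$, which proves the claim. By subadditivity, some plan on $Y$ that uses only subsets of the sets $D_i$ has coverage at least $r$ and cost at most $\varphi(T)+2d\eta\le\varphi(T)+2\delta B$.

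\paragraph{The linear program.}
Take variables $x_{i,A}\ge0$ for $i\in Y$ and $A\subseteq D_i$, and minimize $\sum_{i,A}\varphi_i(A)x_{i,A}$ subject to
\[
\sum_Ax_{i,A}=1\quad(i\in Y),\qquad\sum_{i\in Y}\sum_{A\ni c}w_ix_{i,A}\ge r_c\quad(c\in D).
\]
A basic optimal solution has at most $|Y|+d$ positive variables, so at most $d$ agents are split between several sets. Giving each of them its whole set $D_i$ preserves the constraints and costs at most $d\kappa\eta=\delta B$. Together with the guessed expensive part, we obtain a plan that dominates $S$ and costs at most $(1+5\delta)B=(1+\eps)B$.

The portfolio consists of the plans of cost at most $(1+\eps)B$ obtained from all guesses. There are at most $(|H|2^d+1)^k(2k+1)^d$ guesses, which gives both time bounds.
\end{proof}

\subsection{Weighted Voters}

By Lemma~\ref{lem:translate} and the budget search, Theorem~\ref{thm:det}(a) gives the following. Recall that the exact problem is NP-hard already for two candidates.

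\begin{corollary}\label{cor:weighted}
For weighted voters, arbitrary prices, and a monotone rule given as an oracle, \SB{} has a deterministic $(1+\eps)$-approximation algorithm running in time $O^*((2M/\eps)^{O(M^2/\eps)})$. If the rule is also pairwise, then time $O^*((2m/\eps)^{O(m^2/\eps)})$ suffices.
\end{corollary}

\subsection{All Anonymous Rules}

Without monotonicity, shifting $p$ further than necessary can hurt. However, we can still pay for the right to change a vote and decide later whether to use it. This idea applies to two more problems. In \DB~\cite{FHH}, each voter has one price, for which the vote can be changed arbitrarily. In \SW~\cite{EFS}, each voter has a nonnegative integer price for each pair of candidates, and a new vote costs the sum of the prices of the pairs whose order it reverses.

With budget zero, \DB{} is \textsc{Coalitional Manipulation}: given voters may vote arbitrarily and the other votes are fixed. With budget zero, \SW{} is \PW: the votes are partial orders, and we ask if $p$ wins for some choice of linear extensions. Indeed, the free votes are the linear extensions of the order generated by the pairs of positive price, and every partial order arises in this way~\cite{EFS}. The next theorem shows that these special cases are the only obstacle to approximation.

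\begin{theorem}\label{thm:all}
Let $\calR$ be an anonymous rule. Consider \SB, \SW, or \DB{} under $\calR$, with unweighted voters and arbitrary prices, parameterized by~$m$. The following are equivalent.
\begin{enumerate}
\item[(i)] The problem has an \AS.
\item[(ii)] The problem has an \FPT-time approximation algorithm with some finite ratio, which may depend on the input.
\item[(iii)] Deciding whether $p$ can be made a winner at price zero is in \FPT.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). An algorithm as in (ii) returns a solution of price zero whenever there is one, which gives (iii), as observed in~\cite{EFS,EF}. We show that (iii) implies (i).

A \emph{permit} for a voter has a price and allows a set of votes. For \SB, a permit is a number $\ell$; it costs $\pi_i(\ell)$ and allows all shifts by at most $\ell$ positions. For \SW, it is a set of pairs; it costs their total price and allows all votes that reverse only such pairs. For \DB, it allows either only the original vote, for free, or all votes, at the voter's price. In all three cases:
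\begin{itemize}
\item every allowed vote costs at most as much as the permit;
\item every obtainable vote is allowed by a permit of the same price;
\item any two permits can be merged into one that allows the votes of both and costs at most the sum of their prices.
\end{itemize}
Given one permit per voter, we can test whether some choice of allowed votes makes $p$ win. To do so, we give the permitted changes price zero and the others price one, and apply (iii). We can also find such a choice with at most $n\cdot m!$ further tests, by fixing the votes one at a time.

Given a budget $B$, we build a covering system whose agents are the voters and whose targets are all nonempty sets $U$ of linear orders over~$C$. Thus $d<2^{m!}$. A permit \emph{meets} $U$ if it allows some vote in~$U$. Let $\varphi_i(A)$ be the least price of a permit for voter $i$ that meets all targets in $A$, or $2B+1$ if this is smaller or there is no such permit. These functions are nondecreasing and, since permits can be merged, subadditive. Their tables can be computed in \FPT{} time.

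We compute a $(B,\eps)$-portfolio by Theorem~\ref{thm:det}(b). For each plan $Z$ in it, we give each voter $i$ a cheapest permit that meets all targets in $Z_i$, and run the above test. These permits exist because $\varphi(Z)\le2B$, and every bribery found in this way costs at most $(1+\eps)B$.

It remains to show that some test succeeds if there is a successful bribery of price at most~$B$. Let $\tau_1,\dots,\tau_n$ be the votes after such a bribery. The plan $S$ with $S_i=\{U:\tau_i\in U\}$ costs at most $B$, so some listed plan $Z$ dominates it. Form a bipartite graph that joins index $j\in[n]$ to voter $i$ if the permit chosen for $i$ under $Z$ allows~$\tau_j$. For a nonempty set $J\subseteq[n]$, let $U=\{\tau_j:j\in J\}$. Every voter in $Z^U$ has a neighbor in $J$, and
\[
|Z^U|=b_U(Z)\ge b_U(S)\ge|J|.
\]
By Hall's theorem the graph has a perfect matching. So the voters can cast $\tau_1,\dots,\tau_n$ in some order within their permits, and $p$ then wins by anonymity. The budget search completes the proof.
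\end{proof}

\section{Conclusion}\label{sec:conclusion}

With few candidates, \SB{} can be approximated arbitrarily well under every anonymous monotone rule, whatever the prices and weights, given a procedure for winner determination. For unweighted voters and oracle access to the rule, the right exponent is $\Theta(m)$ for monotone pairwise rules and $\Theta(m!)$ for all monotone rules. For arbitrary anonymous rules and unweighted voters, approximability is decided by the case of budget zero.

Several questions remain. First, Lemma~\ref{lem:complete} is the only step of our main algorithm that uses random choices, and we do not know how to derandomize it within the same time bound. Second, our exponent for weighted voters under pairwise rules is $O(m^2\log m)$ for fixed~$\eps$; can it be made linear? Third, we have not optimized the constants in the exponents, and it is open whether portfolios of size $O(1/\eps)^d$ always exist in the setting of Theorem~\ref{thm:main}. Finally, it would be interesting to prove Theorem~\ref{thm:lower} for rules that are neutral and Condorcet-consistent.

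\end{document}
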